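# How fast can Matrix Krasulina converge? Optimal exponents over all learning rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang (2019) proved that Matrix Krasulina with a small constant learning rate converges exponentially on rank-$k$ data. We determine how large the exponent can be made when each learning rate is an arbitrary real number, chosen with knowledge of the past, the current sample and the true subspace. For Gaussian data of rank $k$ and condition number at most $\kappa$ in dimension $d\ge 2k$, the worst-case answer is $\Theta\big(1/(k\min\{\kappa,k\})\big)$. On a spectrum realizing this worst case, a constant learning rate is optimal up to a factor $1+o(1)$ if $\kappa\ll k$, and loses an unbounded factor if $\kappa\gg k$. For eigenvalues $i^{-\alpha}$ with $\alpha\ge1$, the optimal exponent is $k^{-\min\{\alpha,2\}+o(1)}$. The lower bounds also apply to Oja's method and GROUSE.

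## 1 Introduction

In online $k$-PCA we observe independent copies of a centered vector $X\in\mathbb R^d$ and maintain a matrix $W$ with orthonormal rows, aiming to minimize
$$\mathbb E\|X-W^\top WX\|^2 .$$
When the covariance of $X$ has rank $k$, the error of a stochastic gradient method can decay like $e^{-\rho t}$. This paper is about the best possible $\rho$.

**Matrix Krasulina.** Tang (2019) extended the method of Krasulina (1969) to $k>1$ and established such decay from a warm start. The resulting exponent is $O(1/(k\kappa)^2)$ on the instances considered below, where $\kappa$ is the ratio of the extreme nonzero eigenvalues.

**Choice of learning rate.** The learning rate is the parameter that governs this exponent. For deterministic gradient descent, varying it improves the dependence on the condition number (Young, 1953; Altschuler and Parrilo, 2025). A stochastic method has more freedom still. It can skip a sample, reverse a step, or take a very long step on a favorable sample.

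**Statistical lower bounds.** The bounds of Vu and Lei (2013) and Allen-Zhu and Li (2017) rely on variance outside the principal subspace. For rank-$k$ Gaussian data, $k$ samples determine that subspace. Any limit on the exponent must therefore come from the update itself.

### 1.1 Our result: a threshold at $\kappa\approx k$

With the best possible learning rates, Matrix Krasulina needs $\Theta(k\min\{\kappa,k\})$ samples per digit of accuracy in the worst case. Below the threshold $\kappa\approx k$, adaptivity does not even improve the leading constant on our hard instance. Above it, learning rates alone remove the condition number from the exponent, for every spectrum.

The barrier arises because a single scalar has to correct a whole matrix. If the initial error has rank $m$, the cost is $\Theta(k\min\{\kappa,m\})$. In particular, the lower bound cannot be obtained by following one error vector.

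## 2 Preliminaries

**Notations.** The covariance is $\Sigma^*=U\Lambda U^\top$. Here $U\in\mathbb R^{d\times k}$ has orthonormal columns spanning $\mathcal S$, and $\Lambda=\mathrm{diag}(\lambda)$ with $\lambda_1\ge\dots\ge\lambda_k>0$. Put $\kappa=\lambda_1/\lambda_k$. The iterate is $W_t\in\mathbb R^{k'\times d}$, and $P_t$ is the projector onto its row space. As in Tang (2019), the loss is
$$\Delta_t=\mathrm{tr}\big(U^\top(I-P_t)U\big).$$
The operator norm is $\|\cdot\|$. The *two-level spectrum* has $\lceil k/2\rceil$ eigenvalues equal to $\kappa$ and the others equal to $1$.

**Assumptions.** We take $2\le k\le k'<d$ and write
$$m=\min\{k,\ d-k'\},$$
so that $m=k$ in the usual case $d\ge k+k'$. The samples are $X_t=Ux_t$, where $x_t=\Lambda^{1/2}g_t$ and the $g_t$ are independent $N(0,I_k)$. The row space of $W_0$ is uniformly random and independent of the samples.

### 2.1 Learning rate rules

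Matrix Krasulina computes $s_t=W_{t-1}X_t$ and $r_t=X_t-W_{t-1}^\top s_t$. It then obtains $W_t$ by orthonormalizing the rows of
$$W_{t-1}+\eta_ts_tr_t^\top .$$

Let $\mathcal F_t$ be generated by $W_0,X_1,\dots,X_t$ and any independent auxiliary randomness. A *rule* is a real sequence $(\eta_t)$ with $\eta_t$ measurable with respect to $\mathcal F_t$. It may depend on $\Sigma^*$. A rule *attains* $\rho$ if $\limsup_t t^{-1}\ln\Delta_t\le-\rho$ almost surely. The *optimal exponent* $\rho^*$ is the supremum of the attainable values.

### 2.2 An exact linear recursion

A step with $1+\eta_t\|r_t\|^2=0$ leaves the loss at least $1$ forever (Appendix A.1), so we may exclude such steps. Define the *effective step*
$$\gamma_t=\frac{\eta_t}{1+\eta_t\|r_t\|^2},\qquad\text{so that}\qquad \eta_t=\frac{\gamma_t}{1-\gamma_t\|r_t\|^2}.\tag{1}$$

**Lemma 1 (Linearization).** There is a matrix $T_0\in\mathbb R^{(d-k')\times k}$, determined by $W_0$, of rank $m$ and with uniformly distributed row space, such that
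$$T_t=T_{t-1}(I-\gamma_tx_tx_t^\top)\tag{2}$$
satisfies $U^\top(I-P_t)U=T_t^\top(I+T_tT_t^\top)^{-1}T_t$. In particular,
$$\frac{\|T_t\|^2}{1+\|T_t\|^2}\le\Delta_t\le\|T_t\|_F^2,\qquad \|r_{t+1}\|^2\le\frac{\|T_t\|^2}{1+\|T_t\|^2}\|x_{t+1}\|^2.\tag{3}$$

Oja's method (Oja, 1982) with step $\eta'$ multiplies the null space of $W$ by $(I+\eta'XX^\top)^{-1}$. It therefore obeys (2) with $\gamma=\eta'/(1+\eta'\|x\|^2)$. GROUSE (Balzano et al., 2010) with angle $\vartheta$ is the choice $\eta=\tan\vartheta/(\|s\|\|r\|)$. Our lower bounds use only (2), and so cover both methods.

## 3 Main results

**Theorem 1 (Optimal exponent).** There are absolute constants $c,C>0$ such that the following holds with
$$\bar\rho=\min_{1\le n\le k/2}\ \frac{C}{n\min\{\lambda_n/\lambda_{k-n+1},\ n,\ m\}} .$$

1. Every rule satisfies $\liminf_t t^{-1}\ln\Delta_t\ge-\bar\rho$ almost surely.
2. If $d\ge8kk'$ and $0<\varepsilon\le1/2$, every rule satisfies $\mathbb P(\Delta_t\le\varepsilon)\le1/2$ whenever
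$$1\le t\le\frac1{4\bar\rho}\ln\frac{d}{32kk'\kappa\varepsilon}.$$
3. Some rule with $\eta_t\ge0$ and nonincreasing $\Delta_t$ attains $c\max\{\lambda_k/\mathrm{tr}\Lambda,\ 1/(km)\}$.

Consequently, both on the two-level spectrum and in the worst case over spectra with condition number at most $\kappa$,
$$\rho^*\asymp\frac1{k\min\{\kappa,m\}} .$$

To describe the leading constant, define
$$R(\Lambda)=\min_{w\ge0,\ \|w\|=1}\Big(\frac{w^\top\Lambda w}{\lambda^\top w}\Big)^2 .$$
By Cauchy–Schwarz, $R\ge\lambda_k/\mathrm{tr}\Lambda$.

A sequence of spectra has *no outliers* if for every $\varepsilon>0$ there is $\pi>0$ with the following property. For all large $k$, the indices can be partitioned into sets of size at least $\pi k$, within each of which the eigenvalues differ by a factor at most $1+\varepsilon$. Examples are the two-level spectrum and $\lambda_i=\varphi(i/k)$ with $\varphi$ continuous, positive and nonincreasing on $[0,1]$.

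**Theorem 2 (When a constant learning rate is optimal).** Let $m\to\infty$. Suppose that either

- (A) $\kappa$ is bounded and there are no outliers, or
- (B) the spectrum is two-level and $\kappa=o(m)$.

Then $\rho^*=(1+o(1))R(\Lambda)$, and a constant learning rate attains $(1-o(1))\rho^*$. If instead the spectrum is two-level and $\kappa/m\to\infty$, constant learning rates attain only $o(\rho^*)$.

**Theorem 3 (Power-law spectra).** Let $m=k$ and $\lambda_i=i^{-\alpha}$ with $\alpha\ge0$ fixed. As $k\to\infty$,
$$\rho^*=\begin{cases}\Theta(k^{-1}),&\alpha<1,\\ k^{-\alpha+o(1)},&1\le\alpha\le2,\\ \Theta(k^{-2}),&\alpha>2.\end{cases}$$

We make three observations.

(a) On the two-level spectrum with $1\ll\kappa\ll m$, the proof gives $\rho^*\sim8/(k\kappa)$.

(b) From a random start, the number of iterations must grow like $\ln d$ under every rule, although the order of the exponent is free of $d$ once $d\ge k+k'$.

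(c) The rule attaining $c/(km)$ uses $\Sigma^*$, and we do not bound its transient. Its role is to show that the lower bound is tight. Section 5 gives a simple periodic schedule that comes within a logarithmic factor of $1/k^2$ on the two-level spectrum.

**Comparison between Theorem 1 and Tang (2019, Theorem 1).** Tang assumes $\|X\|^2\le b$. Rescaling a sample can be absorbed into its learning rate. Hence Theorems 1 and 3 also hold for $X=\sqrt k\,U\Lambda^{1/2}g/\|g\|$, which has covariance $\Sigma^*$ and $b=k\lambda_1$. For these data Tang's exponent is at most $\lambda_k^2/(\lambda_1b(k+3))\le1/(k\kappa)^2$. For $\kappa\le m$, Theorem 1 shows that this can be improved to order $1/(k\kappa)$, without a warm start, and no further.

### 3.1 Related Works

The closest work on noiseless subspace estimation is Zhang and Balzano (2016). They show that the GROUSE step with $\gamma=1/\|x\|^2$ is best for a single iteration, and they prove its global convergence on isotropic data. Balzano (2022) proved that GROUSE and Oja's method are equivalent under a change of step size.

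Lemma 1 is a version of that equivalence in tangent coordinates, which are standard for Oja's method (Allen-Zhu and Li, 2017; Huang et al., 2021). Given Lemma 1, the term $\lambda_k/\mathrm{tr}\Lambda$ in Theorem 1 is the randomized Kaczmarz argument of Strohmer and Vershynin (2009). We claim no novelty for it.

Kacham and Woodruff (2024) and Dey (2026) prove limitations of Oja's method for $k=1$, with prescribed steps and data that are not of rank one. For least squares, Ge et al. (2019) give lower bounds for bounded predetermined schedules under label noise. Paquette et al. (2021) compute exact high-dimensional rates for constant steps, and $R(\Lambda)$ is a variational form of the best such rate in the one-pass setting.

Collins-Woodfin et al. (2024) show that exact line search can be much slower than a fixed step, also studying a two-level spectrum. Their framework concerns bounded rules that concentrate around a deterministic curve. We know of no earlier determination of the optimal exponent over all adaptive rules for anisotropic data.

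Gram determinants are a classical tool for random matrix products (Newman, 1986), and Zhang and Balzano use a determinant to measure progress. Our potential combines determinants of different sizes on different parts of the spectrum.

**Open questions.** (1) What is the leading constant when $\kappa/k$ tends to a positive limit? (2) Does the threshold persist, down to the noise floor, on effectively low-rank data? Our proofs use exact low rank.

## 4 Sketch of analysis

**Section 4.1** builds a potential that no choice of step can decrease quickly.

**Section 4.2** gives the rule that removes the condition number.

**Section 4.3** treats constant learning rates.

**Appendices A–C** prove these statements, and **Appendix D** derives the theorems.

### 4.1 A potential built from Gram determinants

Let $N$ be an $m\times k$ matrix that evolves like $T_t\Lambda^{-1/2}$. By (2), one step is
$$N^+=N-\gamma\,yg^\top,\qquad y=N\Lambda g .$$

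A *block* consists of a set $I$ of $n$ column indices and an integer $1\le j\le\min\{m,n-1\}$. Let $N_I$ be the submatrix formed by the first $j$ rows and the columns in $I$. Put $G=N_IN_I^\top$ and $D=\det G$. Write $\overline\lambda$ and $\underline\lambda$ for the largest and smallest eigenvalues indexed by $I$.

**Lemma 2 (One step of one block).** Fix $N$ with $D>0$, and set
$$Q=G^{-1/2}N_I,\quad \xi=Qg_I,\quad p=\|g_I\|^2-\|\xi\|^2,\quad z=G^{-1/2}y_{1:j},\quad q=\|z\|^2 .$$
Then $\xi\sim N(0,I_j)$ and $p\sim\chi^2_{n-j}$ are independent, and for all real $\gamma$,
$$f(\gamma):=\frac{D^+}{D}=(1-\gamma\langle\xi,z\rangle)^2+\gamma^2pq\ \ge\ \frac p{p+\|\xi\|^2}.\tag{4}$$
Moreover, $z=Q\Lambda_Ig_I+e$ with $e$ a centered Gaussian independent of $g_I$, and
$$|\langle\xi,z\rangle|\le a+\zeta\sqrt q,\tag{5}$$
where $a=\|\xi\|\,\|Q\Lambda_Ig_I\|$, $\ \|a\|_{L^4}\le\overline\lambda(j+3)$ and $\mathbb E\zeta^2=1$.

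Given blocks $(I_\ell,j_\ell)$ with disjoint index sets and weights $c_\ell>0$, define
$$\Phi=\sum_\ell c_\ell\ln D_\ell,\qquad J=\sum_\ell c_\ell j_\ell,\qquad Y=\sup_{\gamma\in\mathbb R}(\Phi-\Phi^+).$$
The supremum is taken after $g$ is drawn, so $Y$ bounds the progress of every rule.

**Lemma 3 (From drift to exponent).** Suppose $\mathbb EY\le K$ for every $N$ with all $D_\ell>0$. Then statement 1 of Theorem 1 holds with $K/J$ in place of $\bar\rho$. If there are at most two blocks, so does statement 2.

**Proposition 1 (Drift under the best step).** Fix $\varepsilon\in(0,1/4]$ and $\theta\in(0,1]$, and put $\delta=\varepsilon\theta/16$. Suppose that $\sum c_\ell=1$, $c_\ell\ge\theta$ and $5\le j_\ell\le\delta n_\ell/4$. Let $j_*=\min j_\ell$, and suppose that $n_*=\min n_\ell$ exceeds a constant $n_0(\varepsilon,\theta)$. Then for any set $\mathcal A$ of blocks,
$$\mathbb EY\le\frac{\big(\sum_{\ell\notin\mathcal A}c_\ell\overline\lambda_\ell(j_\ell+3)\big)^2}{(1-3\varepsilon)(j_*-4)\big(\sum_\ell\underline\lambda_\ell\sqrt{c_\ell n_\ell}\big)^2}+\frac{3+2\sum_{\ell\in\mathcal A}j_\ell}{\varepsilon n_*}.$$

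*Proof sketch.* A long step inflates some determinant by more than (4) allows the others to shrink. For a short step, the change in $\Phi$ is bounded by a quadratic in $|\gamma|$, which we optimize.

For Theorem 1 we follow five rows on the large eigenvalues and order $\min\{\kappa,m\}$ rows on the small ones. The drift is then $O(1/k)$, while $J\asymp\min\{\kappa,m\}$. The threshold appears when the supply of rows runs out.

### 4.2 Removing the condition number

**Proposition 2 (Steering).** For every spectrum, some rule with $\eta_t\ge0$ and $0\le\gamma_t\|x_t\|^2\le2$ attains $c/(km)$, where $c>0$ is absolute. Another such rule attains $\lambda_k/(3\,\mathrm{tr}\Lambda)$.

*Proof sketch.* These steps never lengthen a vector, so the $m$ error vectors can be treated in turn. One reflection moves a vector near the top eigendirection. Short steps on selected samples then shrink it at rate $c/k$ while keeping it there.

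### 4.3 Constant learning rates

**Proposition 3 (Exponents of constant learning rates).**

1. For every $\varepsilon\in(0,1/5)$ there is $c_\varepsilon>0$ such that, if $\lambda_1\le c_\varepsilon\mathrm{tr}\Lambda$, some constant learning rate attains $(1-\varepsilon)^2R(\Lambda)$.
2. On the two-level spectrum with $k$ above an absolute constant, no constant learning rate attains more than $C/(k\kappa)$, where $C$ is absolute.

We use the Gaussian fourth-moment identity in the following form. For deterministic $\gamma$ and $v\in\mathbb R^k$,
$$\mathbb E\big[(I-\gamma xx^\top)\,\mathrm{diag}(v)\,(I-\gamma xx^\top)\big]=\mathrm{diag}(\mathcal K_\gamma v),\qquad \mathcal K_\gamma=I-2\gamma\Lambda+2\gamma^2\Lambda^2+\gamma^2\lambda\lambda^\top.\tag{6}$$

## 5 An explicit schedule

On the two-level spectrum, most of the gain above the threshold is available without knowing $\mathcal S$. Let $k=2n$, rescale the two eigenvalues to $1$ and $\mu=1/\kappa$, and put $\nu=n+2$. Repeat one long effective step $\gamma=\kappa/(6\nu)$, followed by $\lceil2\nu\ln\kappa\rceil$ short effective steps $\gamma=1/\nu$. The learning rates are given by (1), whose denominator is almost surely nonzero.

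Condition on $T_0$. Let $F$ and $S$ be the expected squared Frobenius norms of the first and last $n$ columns of $T_t$, and let $H=S+\mu F$. By (6),
$$F^+=(1-2\gamma+\nu\gamma^2)F+n\gamma^2\mu S,\qquad S^+=(1-2\gamma\mu+\nu\gamma^2\mu^2)S+n\gamma^2\mu F .$$

Suppose a period begins with $H\le h$ and $F\le2\mu h$. The long step gives
$$H^+\le\Big(1-\frac1{3\nu}\Big)H+\frac{S+F/\mu}{18\nu}\le h':=\Big(1-\frac1{6\nu}\Big)h .$$
A short step gives $H^+\le H$ and $F^+\le(1-1/\nu)F+\mu h'/\nu$. The period therefore ends with $H\le h'$ and $F\le\mu^2(h'/\mu)+\mu h'=2\mu h'$.

By induction, Markov's inequality and Borel–Cantelli, the schedule attains
$$\frac1{12\nu(1+\nu\ln\kappa)} .$$
For large $\kappa$ this has order $1/(k^2\ln\kappa)$, against $O(1/(k\kappa))$ for every constant learning rate.

## Appendix A. Proofs for Proposition 1

*Proof of Proposition 1.* Let $\mathcal G$ be the event that $p_\ell\ge(1-\varepsilon)n_\ell$ and $\|\xi_\ell\|^2\le\delta n_\ell/2$ for all $\ell$. There are at most $1/\theta$ blocks, so chi-square tail bounds give $\mathbb P(\mathcal G^c)\le2\theta^{-1}e^{-c(\varepsilon,\theta)n_*}$.

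By (4), $0\le Y\le\sum c_\ell\|\xi_\ell\|^2/p_\ell$. Each ratio has $L^2$ norm at most $(j_\ell+2)/(n_\ell-j_\ell-4)\le1$. Hence $\mathbb E[Y\mathbf 1_{\mathcal G^c}]\le1/n_*$ once $n_0$ is large.

Now work on $\mathcal G$, where $\|\xi_\ell\|^2\le\delta p_\ell$. Fix $\gamma$ and put $\omega_\ell=|\gamma|\sqrt{p_\ell q_\ell}$. In each block,
$$f\ge1+Z,\qquad Z:=\omega^2-2|\gamma\langle\xi,z\rangle|,\qquad 2|\gamma\langle\xi,z\rangle|\le2\omega\sqrt\delta\le\omega\sqrt\varepsilon/2 .$$

*Long steps.* Suppose some block has $\omega^2\ge\varepsilon$. That block has $Z\ge\varepsilon/2$, and so $\ln f\ge\varepsilon/4$. Every block has $\ln f\ge-\delta$ by (4). Thus $\Phi^+-\Phi\ge\theta\varepsilon/4-\delta>0$.

*Short steps.* Otherwise every block has $|Z|\le\omega\sqrt\varepsilon\le1/4$, so
$$\ln f\ge Z-Z^2\ge Z-\varepsilon\omega^2 .$$
For blocks outside $\mathcal A$, use (5). For blocks in $\mathcal A$, the same inequality holds with $a=0$ and $\zeta=\|\xi\|$, and we use that version. Since $2|\gamma|\zeta\sqrt q\le\varepsilon\omega^2+\zeta^2/(\varepsilon p)$, we obtain
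$$\ln f\ge(1-3\varepsilon)\gamma^2nq-2|\gamma|a-\frac{2\zeta^2}{\varepsilon n}.$$
Sum over blocks and optimize over $|\gamma|$. Together with the case of long steps, this shows that on $\mathcal G$,
$$Y\le\frac{(\sum c_\ell a_\ell)^2}{(1-3\varepsilon)\sum c_\ell n_\ell q_\ell}+\sum_\ell\frac{2c_\ell\zeta_\ell^2}{\varepsilon n_*}.\tag{7}$$

*The denominator.* Let $y'=y_{1:j_*}$, and let $G'_\ell$ be the leading $j_*\times j_*$ submatrix of $G_\ell$. Since the index sets are disjoint, the covariance $H$ of $y'$ satisfies $H\succeq\sum\underline\lambda_\ell^2G'_\ell\succ0$. Put $v=H^{-1}y'$ and $V=v^\top y'=v^\top Hv$, so that $V\sim\chi^2_{j_*}$.

Padding $v$ with zeros and applying Cauchy–Schwarz gives $V^2\le q_\ell\,v^\top G'_\ell v$. Therefore $\sum\underline\lambda_\ell^2/q_\ell\le1/V$. A second application of Cauchy–Schwarz yields
$$\sum_\ell c_\ell n_\ell q_\ell\ge V\Big(\sum_\ell\underline\lambda_\ell\sqrt{c_\ell n_\ell}\Big)^2 .$$
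Finally,
$$\mathbb E\frac{(\sum c_\ell a_\ell)^2}{V}\le\Big\|\sum c_\ell a_\ell\Big\|_{L^4}^2\|V^{-1}\|_{L^2}\le\frac{\big(\sum_{\ell\notin\mathcal A}c_\ell\overline\lambda_\ell(j_\ell+3)\big)^2}{j_*-4}.$$
Take expectations in (7) and add the contribution of $\mathcal G^c$. ∎

### A.1 Auxiliary lemmas

*Proof of Lemma 1.* Write $W^+=W+\eta sr^\top$. It has full row rank because $W^+(W^+)^\top\succeq I$. For $v\in\ker W$ we have $\langle r,v\rangle=\langle X,v\rangle$, and so
$$W^+\big(v-\gamma\langle v,X\rangle X\big)=\langle v,X\rangle\big(\eta-\gamma(1+\eta\|r\|^2)\big)s=0.\tag{8}$$

Almost surely $\ker W_0\cap\mathcal S=\{0\}$. Hence $\ker W_0$ has a basis given by the rows of $E+T_0U^\top$, where $E$ has orthonormal rows in $\mathcal S^\perp$. By (8) and induction, the rows of $E+T_tU^\top$ lie in $\ker W_t$. They are linearly independent, so they form a basis of it. Their Gram matrix is $I+T_tT_t^\top$, which gives the stated identity and (3).

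The kernel of $T_0$ corresponds to the intersection of $\mathcal S$ with the row space of $W_0$. This intersection has dimension $k-m$ almost surely, and its law is invariant under rotations of $\mathcal S$. ∎

*The excluded step.* If $1+\eta\|r\|^2=0$, then $W^+X=0$, so the null space meets $\mathcal S$ nontrivially. By (8), a nonzero $v$ in this intersection survives each later step unless the new sample is parallel to $v$, which has probability zero. A further excluded step supplies a new such vector. Thus the loss stays at least $1$.

*Proof of Lemma 2.* The rows of $Q$ are orthonormal, which gives the joint law of $(\xi,p)$. The Gram matrix of $G^{-1/2}N_I^+=Q-\gamma zg_I^\top$ is
$$(I-\gamma z\xi^\top)(I-\gamma z\xi^\top)^\top+\gamma^2p\,zz^\top .$$
The matrix $I-\gamma z\xi^\top$ has determinant $1-\gamma\langle\xi,z\rangle$ and multiplies $z$ by this number. The determinant lemma then gives the equality in (4), extended by continuity to the case where this number vanishes. For $z\ne0$, the minimum of $f$ is $pq/(pq+\langle\xi,z\rangle^2)\ge p/(p+\|\xi\|^2)$.

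Let $e$ be the contribution to $z$ of the coordinates of $g$ outside $I$. Put $\hat e=e/\|e\|$, or any fixed unit vector if $e=0$. Then
$$\langle\xi,z\rangle=\langle\xi,\hat e\rangle\langle\hat e,z\rangle+\big\langle\xi,(I-\hat e\hat e^\top)Q\Lambda_Ig_I\big\rangle .$$
This gives (5) with $\zeta=|\langle\xi,\hat e\rangle|$, and $\mathbb E\zeta^2=1$ by independence. The covariance of $Q\Lambda_Ig_I$ is at most $\overline\lambda^2I$, so Cauchy–Schwarz gives
$$\mathbb Ea^4\le\overline\lambda^4j(j+2)(j+4)(j+6)\le\overline\lambda^4(j+3)^4.\qquad∎$$

*Proof of Lemma 3.* Choose $B$, using auxiliary randomness, so that the rows of $BT_0$ are a uniformly random orthonormal basis of the row space of $T_0$. Set $N_t=BT_t\Lambda^{-1/2}$. Since $BT_0$ is a uniformly random frame, all $D_\ell$ are initially positive almost surely. They remain positive by (4).

Also by (4), $0\le Y_t\le\sum c_\ell\ln(1+\|\xi_\ell\|^2/p_\ell)$, so the $Y_t$ have uniformly bounded conditional second moments. The martingale strong law gives $\liminf\Phi_t/t\ge-K$. On the other hand,
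$$\Phi_t\le J\ln\|N_t\|^2\le J\ln\big(\|B\|^2\|T_t\|^2/\lambda_k\big).\tag{9}$$
Statement 1 now follows from (3).

For statement 2 we have $m=k$. Write $T_t=T_0M_t$, where $M_t$ is the product of the factors in (2). This time let $N_0$ equal $[I_{j_\ell}\ 0]$ on each block and zero elsewhere, and put $N_t=N_0\Lambda^{1/2}M_t\Lambda^{-1/2}$. Then $\Phi_0=0$ and $\|N_0\|^2\le2$, so
$$\Phi_t\le J\ln\big(2\kappa\|T_t\|^2/\sigma_{\min}(T_0)^2\big).$$

We have $(1+\sigma_{\min}(T_0)^2)^{-1}\le\mathrm{tr}(U^\top P_0U)$, and the right side has mean $kk'/d$. As $d\ge8kk'$, it follows that $\sigma_{\min}(T_0)^2\ge d/(8kk')$ with probability at least $3/4$. On that event, $\Delta_t\le\varepsilon$ implies $\|T_t\|^2\le2\varepsilon$, and hence
$$\sum_{i\le t}Y_i\ge J\ln\frac d{32kk'\kappa\varepsilon}\ge4tK .$$
By Markov's inequality, this has probability at most $1/4$. ∎

## Appendix B. Proofs for Proposition 2

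*Proof of Proposition 2.* Consider first the greedy rule $\eta=1/\|s\|^2$, for which $\gamma=1/\|x\|^2$. Let $\gamma_0=1/(3\,\mathrm{tr}\Lambda)$. By (6),
$$\mathbb E\big[I-xx^\top/\|x\|^2\big]\preceq\mathbb E(I-\gamma_0xx^\top)^2\preceq I-\gamma_0\Lambda .$$
So $\|T_t\|_F^2/(1-\gamma_0\lambda_k)^t$ is a nonnegative supermartingale given $T_0$, and is almost surely bounded. This proves the second claim.

For the first claim, run the greedy rule until $\|T_t\|<1$. Afterwards use only steps with $0\le\gamma\|x\|^2\le2$. These satisfy $\|I-\gamma xx^\top\|\le1$, and by (1) and (3) they correspond to finite $\eta\ge0$.

Write $T^\top T=\sum_{i=1}^mv_iv_i^\top$. This representation is preserved if each $v_i$ evolves by $v\mapsto(I-\gamma xx^\top)v$. Take $p_0,p_1,\beta$ from Lemma 4 below, and an integer $L\ge\max\{p_0/p_1,\ (\ln2)/\beta\}$. A *cycle* applies Lemma 4 to each nonzero $v_i$ in turn.

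No vector grows while another is being treated. A cycle therefore multiplies $\|T\|_F^2$ by at most $2e^{-2\beta L}\le e^{-\beta L}$. Its length has conditional mean at most $2mL/p_0$ and uniformly bounded conditional variance. By the martingale strong law and the monotonicity of $\|T_t\|_F$, repeated cycles attain
$$\frac{\beta p_0}{2m}=\frac{p_0^2}{2km}.\qquad∎$$

### B.1 Auxiliary lemma for Proposition 2

**Lemma 4 (Shrinking one vector).** There are an absolute constant $p_0>0$ and a constant $p_1=p_1(\Lambda)>0$ such that the following holds with $\beta=p_0/k$. For any $v\ne0$ and any integer $L\ge1$, adapted steps with $0\le\gamma\|x\|^2\le2$ can multiply $\|v\|^2$ by at most $2e^{-2\beta L}$. The time needed is stochastically dominated by a sum of independent geometric variables, one with parameter $p_1$ and $L$ with parameter $p_0$.

*Proof.* Put $u=\Lambda^{-1/2}v=u_1e_1+u_\perp$. One step is
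$$u^+=u-\gamma\langle\Lambda u,g\rangle g .$$
Let $\mathcal C=\{u:\ u_1>0,\ \|u_\perp\|\le u_1\}$.

*Entering the cone.* Use $\gamma=0$ until a sample arrives for which the reflection $\gamma=2/\|x\|^2$ puts $u$ in the interior of $\mathcal C$, and then reflect. Since $k\ge2$, some reflection maps $v$ to $\|v\|e_1$. The suitable samples thus form a nonempty open set, which has positive probability. By Fatou's lemma, this probability is lower semicontinuous in $v/\|v\|$. By compactness, it is at least some $p_1>0$.

*Staying in the cone.* Put $p_0=\frac14\mathbb P(1\le g_1\le2)\,\mathbb P(g_1\ge3)$, where $g_1$ here denotes the first coordinate of $g$. For $u\in\mathcal C$, accept the sample if
$$1\le g_1\le2,\qquad\langle u_\perp,g\rangle\ge3\|u_\perp\|,\qquad\langle\Lambda u_\perp,g\rangle\ge0,\qquad\|g\|^2\le1/\beta .$$
The vector $\Lambda u_\perp$ is a nonnegative multiple of $u_\perp$ plus a vector orthogonal to both $u_\perp$ and $e_1$. So the first three conditions hold together with probability at least $2p_0$. The fourth fails with probability at most $p_0$, by Markov's inequality. The acceptance probability is thus at least $p_0$.

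On a rejected sample take $\gamma=0$. On an accepted sample take $\gamma=\beta u_1/\langle\Lambda u,g\rangle$. Since $\langle\Lambda u,g\rangle\ge\lambda_1u_1$ and $\|x\|^2\le\lambda_1/\beta$, we have $0<\gamma\|x\|^2\le1$.

Now $u^+=u-\beta u_1g$, so $1-2\beta\le u_1^+/u_1\le1-\beta$. With $\sigma=\|u_\perp\|/u_1\in[0,1]$, convexity in $\sigma$ and $\beta\le1/5$ give
$$\frac{\|u_\perp^+\|^2}{u_1^2}\le\sigma^2-6\beta\sigma+\beta\le\max\{\beta,\ 1-5\beta\}\le(1-2\beta)^2 .$$
Hence $u^+\in\mathcal C$. On $\mathcal C$ we have $\lambda_1u_1^2\le\|v\|^2\le2\lambda_1u_1^2$, so $L$ accepted samples give the claimed factor. ∎

## Appendix C. Proofs for Proposition 3

*Proof of statement 1.*

*Choice of learning rate.* By definition,
$$R=\min_{w\ge0,\ \|w\|=1}\ \max_{0\le\gamma\le\lambda_1/\lambda_k^2}\ \big[2\gamma\,w^\top\Lambda w-\gamma^2(\lambda^\top w)^2\big].$$
The bracket is concave in $\gamma$. It is convex in $(w_1^2,\dots,w_k^2)$, which ranges over the simplex. The minimax theorem and the inequality $|\lambda^\top w|\le\sum\lambda_i|w_i|$ provide $\gamma_*$ with
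$$2\gamma_*\Lambda-\gamma_*^2\lambda\lambda^\top\succeq R\,I .$$
Testing on the all-ones vector shows that $0<\gamma_*<2/\mathrm{tr}\Lambda$.

Take $\eta=(1-\varepsilon)\gamma_*$. If $c_\varepsilon\le\varepsilon/2$, then $\eta\lambda_1\le\varepsilon$, and so
$$I-\mathcal K_\eta\succeq2(1-\varepsilon)\eta\Lambda-\eta^2\lambda\lambda^\top\succeq\rho I,\qquad\rho:=(1-\varepsilon)^2R .$$

*Convergence.* Put $u=\eta\|x\|^2$, so that $\gamma\in[\eta/(1+u),\eta]$. By concavity in $\gamma$,
$$\|T\|_F^2-\|T^+\|_F^2=\gamma(2-\gamma\|x\|^2)\|Tx\|^2\ge\eta\,\phi(u)\|Tx\|^2,\qquad\phi(u)=\min\Big\{2-u,\ \frac{2+u}{(1+u)^2}\Big\}.$$
The function $\phi$ is $3$-Lipschitz on $[0,\infty)$. Also $\phi(\mathbb Eu)\ge2\varepsilon$ and $\mathrm{Var}\,u=2\eta^2\mathrm{tr}\Lambda^2\le8c_\varepsilon$. For small $c_\varepsilon$ and every $v$, Cauchy–Schwarz gives
$$\mathbb E\big[\phi(u)\langle v,x\rangle^2\big]\ge\big(2\varepsilon-3\sqrt{24c_\varepsilon}\big)v^\top\Lambda v\ge\varepsilon\lambda_k\|v\|^2 .$$
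Thus $\|T_t\|_F^2$ contracts in conditional expectation, and $T_t\to0$ almost surely.

*Rate.* The matrix $\mathcal K_\eta$ is symmetric with positive entries. Its Perron vector $v$ is positive, with eigenvalue at most $1-\rho$. Let $F(T)=\mathrm{tr}(T\,\mathrm{diag}(v)\,T^\top)$.

By (1) and (3), $|\gamma-\eta|\le\eta^2\|T\|^2\|x\|^2$. Comparing with the effective step $\eta$ and using (6), we get
$$\mathbb E[F(T_{t+1})\mid\mathcal F_t]\le\big(1-\rho+C'\|T_t\|^2\big)F(T_t),$$
where $C'$ depends only on $\Lambda$ and $\eta$. So $F(T_t)/\prod_{i<t}(1-\rho+C'\|T_i\|^2)$ is a nonnegative supermartingale given $T_0$. Since $T_t\to0$, the rule attains $\rho$. ∎

*Proof of statement 2.* Suppose the constant $\eta$ attains $\rho>0$. Then $r_t\to0$ by (3), and $\gamma_t/\eta\to1$ almost surely.

Take $N_t=BT_t\Lambda^{-1/2}$ as in the proof of Lemma 3. Consider a block with $j=1$ whose index set is one of the two levels. By (9), $\limsup t^{-1}\ln D_t\le-\rho$.

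Here $f(\gamma)=|1-\gamma z(\xi+\mathrm i\sqrt p)|^2$, so $|\gamma f'(\gamma)/f(\gamma)|\le2\sqrt{1+\xi^2/p}$. These bounds are i.i.d. over time and have finite mean. Therefore, almost surely,
$$\ln D_t=\sum_{i\le t}\ln f_i(\eta)+o(t).$$

*The upper level bounds $\eta$.* Applying the inequality in (4) with $p/2$ in place of $p$ gives
$$f(\eta)\ge\frac p{p+2\xi^2}\Big(1+\frac{\eta^2pz^2}2\Big).$$
Conditionally on the past, $z$ is a centered Gaussian with variance at least $\kappa^2$. For large $k$, the event $pz^2\ge k\kappa^2/4$ has conditional probability at least $1/4$, and $\mathbb E[2\xi^2/p]\le8/k$. The strong law gives
$$0>-\rho\ge\tfrac14\ln(1+\eta^2k\kappa^2/8)-8/k .$$
Hence $|\eta|\le C_1/(k\kappa)$.

*The lower level bounds $\rho$.* Now $z=\xi+e$. Gaussian regression gives $\xi=z/\mathrm{Var}(z)+\tau\xi'$, where $0\le\tau\le1$ and $\xi'$ is standard normal and independent of $(z,p)$. Let $h=z^2/\mathrm{Var}(z)\sim\chi_1^2$. Keeping two of the squares in $p$, we obtain
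$$f(\eta)\ge\|(1-\eta h)e_1-\eta\tau z\,\Gamma\|^2,$$
where $\Gamma\sim N(0,I_3)$ is independent of $z$.

The function $\|\cdot\|^{-1/2}$ is superharmonic on $\mathbb R^3$, so
$$\mathbb Ef(\eta)^{-1/4}\le\mathbb E|1-\eta h|^{-1/2}\le1+C_2|\eta| .$$
For the last inequality, the integrand is at most $1+|\eta|h$ when $|\eta|h\le1/2$, and the remaining integral is exponentially small in $1/|\eta|$.

Thus $e^{-C_2|\eta|t}\prod_{i\le t}f_i(\eta)^{-1/4}$ is a nonnegative supermartingale, and is almost surely bounded. It follows that $\rho\le4C_2|\eta|\le C/(k\kappa)$. ∎

## Appendix D. Proofs of the theorems

*Proof of Theorem 1.* Fix $n\le k/2$ and put $h=\min\{\lambda_n/\lambda_{k-n+1},n,m\}$. By Lemma 3, statements 1 and 2 follow once we find at most two blocks with $K/J\le C/(nh)$. Let $h_0=\max\{2560,\ n_0(1/4,1/2)\}$.

If $h\le h_0$, use one block consisting of all columns, with $j=1$ and weight $1$. By (4),
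$$\mathbb EY\le\mathbb E\ln\chi^2_k-\mathbb E\ln\chi^2_{k-1}\le\mathbb E\ln\chi^2_{k+1}-\mathbb E\ln\chi^2_{k-1}=\frac2{k-1}\le\frac{2h_0}{nh}.$$

If $h>h_0$, use the first $n$ indices with $j_1=5$ and the last $n$ indices with $j_2=\lfloor h/512\rfloor$. Apply Proposition 1 with $c_1=c_2=\theta=1/2$, $\varepsilon=1/4$ and $\mathcal A=\{1\}$. Since $j_2+3\le h$,
$$\mathbb EY\le\frac{2(j_2+3)^2\lambda_{k-n+1}^2}{n\lambda_n^2}+\frac{52}n\le\frac{54}n,\qquad J\ge\frac h{2048}.$$

Statement 3 is Proposition 2. The loss is nonincreasing because $T_tT_t^\top$ is nonincreasing in the semidefinite order.

For the final assertion, $\lambda_k/\mathrm{tr}\Lambda\ge1/(k\kappa)$ holds for every spectrum. For the two-level spectrum, take $n=\lfloor k/2\rfloor\ge k/3$ in the definition of $\bar\rho$. ∎

*Proof of Theorem 2.* In both cases $\lambda_1/\mathrm{tr}\Lambda\to0$. By Proposition 3, a constant learning rate attains $(1-o(1))R$. It remains to show that $\limsup\rho^*/R\le1$.

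*Case (A).* Let $\kappa\le\kappa_0$. Fix $\varepsilon\le1/4$ and $j\ge5$. Use the partition from the definition of no outliers, with $j_\ell=j$ in every block. Let $w$ attain the minimum defining $R$, and set
$$c_\ell=\frac{\|w_{I_\ell}\|^2+\varepsilon\pi/\kappa_0}{A},$$
where $A\in[1,1+\varepsilon]$ normalizes the sum to $1$. These weights are bounded below independently of $k$, so Proposition 1 applies for large $k$. Moreover,
$$\sum c_\ell\overline\lambda_\ell\le\frac{(1+2\varepsilon)\,w^\top\Lambda w}A,\qquad\sum\underline\lambda_\ell\sqrt{c_\ell n_\ell}\ge\frac{\lambda^\top w}{(1+\varepsilon)\sqrt A}.$$
With $\mathcal A=\emptyset$ and $J=j$, Lemma 3 gives
$$\rho^*\le\frac{(j+3)^2}{j(j-4)}\cdot\frac{(1+2\varepsilon)^2(1+\varepsilon)^2}{1-3\varepsilon}\,R+\frac3{\varepsilon\pi kj}.$$
Recall that $R\ge1/(k\kappa_0)$. Let $k\to\infty$, then $j\to\infty$, then $\varepsilon\to0$.

*Case (B).* Subsequences with bounded $\kappa$ are covered by (A), so assume $\kappa\to\infty$. Use the first and last $n=\lfloor k/2\rfloor$ indices, with weights $1/2$, $j_1=j$ and $j_2=\lfloor j\kappa\rfloor$. For fixed $j$ and $\varepsilon$ these blocks are eventually admissible, because $\kappa=o(m)$. We have $J\ge j\kappa/2$. Proposition 1 with $\mathcal A=\emptyset$ and Lemma 3 give
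$$n\kappa\rho^*\le\frac{4(j+3)^2}{(1-3\varepsilon)j(j-4)}+\frac6{\varepsilon j}.$$
Hence $\limsup n\kappa\rho^*\le4$.

On the other hand, let $w\ge0$ be a unit vector whose part on the upper level has norm $\sigma$. Then
$$\frac{\lambda^\top w}{w^\top\Lambda w}\le\sqrt{n+1}\,\frac{\kappa\sigma+1}{1+(\kappa-1)\sigma^2}\le\sqrt{n+1}\Big(\frac\kappa{2\sqrt{\kappa-1}}+1\Big).$$
So $\liminf n\kappa R\ge4$, which completes case (B).

The last assertion follows by comparing statement 2 of Proposition 3 with $\rho^*\ge c/(km)$. ∎

*Proof of Theorem 3.* Theorem 1 gives all the lower bounds on $\rho^*$. It also gives $\rho^*=O(1/k)$, which settles $\alpha\le1$. For $\alpha>1$ it suffices to prove that
$$\rho^*=O\big(k^{-1-\min\{\beta,1\}}\big)\qquad\text{for each fixed }\beta\in(0,\alpha-1)\setminus\{1\}.\tag{10}$$

*The potential.* Let $\tau\le1/4$ be a negative power of $2$, to be chosen in terms of $\alpha$ and $\beta$. For each power of two $n\in[1/\tau,k/2]$, take the block $\{n+1,\dots,2n\}$ with $j=\tau n$ and weight $n^\beta$. For large $k$, we have $J\ge\tau(k/4)^{1+\beta}$.

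Call a block *good* if
$$p\ge n/2,\qquad\|\xi\|^2\le2j,\qquad\|Q\Lambda_Ig_I\|^2\le2jn^{-2\alpha},\qquad q\ge j(2n)^{-2\alpha}/2 .$$
The covariance of $z$ is at least $(2n)^{-2\alpha}I$. By chi-square tail bounds, a block is bad with probability at most $4e^{-c\tau n}$.

*One block.* Put $u_n=|\gamma|n^{1-\alpha}$. On a good block, (4) gives $f\ge1/(1+4\tau)\ge1/2$, and (5) gives $1-f\le2|\gamma|a+\zeta^2/p$. Since $-\ln f\le2(1-f)_+$ for $f\ge1/2$,
$$-\ln f\le8\tau\min\{u_n,1\}+4\zeta^2/n .$$
Also $f\ge\gamma^2pq\ge4^{-\alpha-1}\tau u_n^2$. Thus $\ln f\ge1$ when $u_n\ge u_*:=2^{\alpha+2}/\sqrt\tau$.

Using (4) on the bad blocks, we conclude that
$$Y\le\sup_\gamma\psi(\gamma)+\sum_nn^\beta\Big[\frac{4\zeta_n^2}n+\mathbf 1_{\{n\text{ bad}\}}\Big(1+\ln\big(1+\|\xi_n\|^2/p_n\big)\Big)\Big],\tag{11}$$
where
$$\psi(\gamma)=\sum_nn^\beta\big(8\tau\min\{u_n,1\}-\mathbf 1_{\{u_n\ge u_*\}}\big).$$
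By Cauchy–Schwarz on the bad events, the sum in (11) has expectation $O(1+k^{\beta-1})$.

*Bounding $\psi$.* Put $\bar n=\min\{|\gamma|^{1/(\alpha-1)},k/2\}$ and $A=u_*^{1/(\alpha-1)}$. Since $0<\beta<\alpha-1$, summing two geometric series gives
$$\sum_nn^\beta\min\{u_n,1\}\le C_3\bar n^\beta,$$
with $C_3$ depending only on $\alpha$ and $\beta$.

If $\bar n<A/\tau$, then $\psi(\gamma)\le8C_3\tau(A/\tau)^\beta$, which is independent of $k$. Otherwise some block has $\bar n/(2A)<n\le\bar n/A$. This block has $u_n\ge u_*$, so
$$\psi(\gamma)\le\bar n^\beta\big(8C_3\tau-(2A)^{-\beta}\big).$$
Now $(2A)^{-\beta}$ is a constant multiple of $\tau^{\beta/(2\alpha-2)}$, and $\beta/(2\alpha-2)<1$. The right side is therefore negative for small $\tau$.

Hence $\mathbb EY=O(1+k^{\beta-1})$, and Lemma 3 gives (10). ∎
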